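# Distributionally-Aware Exploration for Every Monotone Risk Measure in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp exploration guarantees in risk-sensitive reinforcement learning have been tied to special objectives, such as the Conditional Value at Risk (CVaR), that reduce to expected utility. In this paper, we consider an arbitrary objective $\rho$ of the return distribution, assuming only that it respects first-order stochastic dominance. We give one algorithm for tabular episodic MDPs with $S$ states, $A$ actions, horizon $H$ and returns in $\{0,\dots,B\}$. Before episode $k$, it announces a randomized policy and a number $\epsilon_k$. With high probability, lowering the policy's return CDF by $\epsilon_k$ on the arcsine scale makes it at least as good as every policy, and $\sum_k\epsilon_k^2=\tilde O(H^2SA)$. The dependence on $B$ and on the number of episodes $K$ is logarithmic. The regret is therefore $\tilde O(K\,\omega(H\sqrt{SA/K}))$, where $\omega$ is the modulus of continuity of $\rho$ under this shift. A lower bound for the same $\rho$ matches this up to $\sqrt H$ and logarithms, provided that $\omega$ is not nearly flat at the relevant scale and the MDP's dimensions satisfy standard conditions. Our guarantees are statistical: one step of the algorithm optimizes $\rho$ over an exponentially large set.

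## 1 Introduction

In episodic reinforcement learning, an agent repeatedly acts for $H$ steps in an unknown environment and receives a random return. A risk-neutral agent ranks policies by their mean return. A patient who undergoes a course of treatment once may care instead about the worst tenth of outcomes, or about matching standard care at every quantile. These criteria share one property: a distribution that is better at every quantile is never ranked lower. We call such objectives *monotone*.

For CVaR bandits, Tamkin et al. [1] proposed to put optimism into the data. They lower each arm's empirical CDF and then evaluate the objective on the resulting optimistic samples. The construction of these samples never refers to CVaR. This raises a broader question: can sample-level optimism explore near-optimally for *all* monotone objectives, even in an MDP?

The difficulty is that a general objective has no Bellman equation. Its optimal policy may be randomized and history-dependent, and it need not be convex, concave or continuous. One can avoid these issues by learning every transition law accurately, but that costs a further factor of $S$ in sample size.

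We show that this factor is unnecessary. For returns on a finite grid, whose size enters only logarithmically, our algorithm plays in all but $\tilde O(H^2SA/\epsilon^2)$ episodes a policy that an optimistic shift of size $\epsilon$ makes optimal. Under the conditions of Section 5, this determines the minimax regret of each monotone objective up to $\sqrt H$ and logarithms.

Two ideas drive the result. The first is an analogue of the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for *sets* of distributions. It shows that one dataset estimates optimal values for all monotone utilities at once, with no factor for the number of next states. The second is *rehearsal*. The algorithm picks an optimistic target distribution and assembles a policy that imitates it by practicing on stored transitions. Playing that policy then replenishes the transitions that the practice used up.

## 2 Related Work

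Keramati et al. [2] extend the optimistic shift of [1] to distributional reinforcement learning, without a regret bound. Bastani et al. [3] give regret bounds for a class of objectives that includes CVaR, with dependence $S^{3/2}$. For CVaR at level $\alpha$, Wang et al. [4] prove a lower bound of order $\sqrt{SAK/\alpha}$ and attain it under a density assumption. Chen [5] removes that assumption for the leading term. These two bounds, for time-homogeneous MDPs, have better horizon dependence than ours. They rely on a variational formula for CVaR, as does the extension to optimized certainty equivalents [6].

Beyond such formulas, Chen et al. [7] obtain $\sqrt K$ regret for Lipschitz risk measures, with complexity terms that reflect learning a whole model or distributional value function. Alipour-Vaezi et al. [8] treat smoothed quantiles. In bandits, Chang [9] obtains asymptotic optimality for continuous objectives. To our knowledge, no earlier result for MDPs covers all monotone objectives.

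We borrow several tools:

- Fictitious transitions to a perfect outcome appear in [10, 3], and tracking the accumulated reward in [11].
- Doubling batches, with a union bound over the order in which they complete, come from Zhang et al. [12].
- Mandel et al. [13] replay queued transitions to evaluate learning algorithms offline.
- Reaching a target by playing best responses against a no-regret learner is Blackwell approachability [14, 15]. Run in real episodes, it controls the average policy, whereas we need to control each episode's policy. Our no-regret learner is Prod [16].
- Our concentration proof chains over brackets of monotone functions [17].
- The numbers $\epsilon_k$ are policy certificates in the spirit of [18].
- Our lower bound combines a modulus of continuity [19] with the MDPs of [20].

## 3 Background and Notation

We consider an MDP with $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. A *triple* $x=(h,s,a)$ consists of a step, a state and an action. There are $N=HSA$ triples. Visiting $x$ produces an *outcome* $(r,s')\sim P_x$, with reward $r\in\{0,\dots,B\}$ and next state $s'$. The laws $P_x$ are unknown.

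The running total starts at $0$ and is updated by $c\oplus r=\min\{B,c+r\}$. Its final value is the return $G$. The cap has no effect if total rewards never exceed $B$.

Policies may be randomized and history-dependent. We write $\nu^\pi$ for the law of $G$ under $\pi$, including the policy's own randomization. For a law $\nu$, we write $F_\nu$ for its CDF and $\nu(g)$ for the expectation of $g$. We write $\mu\succeq\nu$ if $F_\mu\le F_\nu$.

An objective is a known real function $\rho$ of laws on $\{0,\dots,B\}$. It is *monotone* if $\mu\succeq\nu$ implies $\rho(\mu)\ge\rho(\nu)$. Let $\rho^*=\sup_\pi\rho(\nu^\pi)$, and let $\nu_k$ be the return law of the policy played in episode $k$. The regret is
$$R_K=\sum_{k=1}^K\big(\rho^*-\rho(\nu_k)\big).$$

Let $\phi(p)=\arcsin\sqrt p$. The *optimistic shift* $\nu^{+\epsilon}$ is the law with CDF
$$\sin^2\big((\phi(F_\nu(z))-\epsilon)_+\big)\quad\text{for }z<B,$$
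and its remaining mass at $B$. This is the shift of [1], scaled to the variance of the empirical CDF at each point. By definition,
$$\nu^{+\epsilon}\succeq\mu\iff \phi(F_\nu(z))-\phi(F_\mu(z))\le\epsilon\ \text{ for all }z.\tag{1}$$

The *modulus* of $\rho$ is $\omega(\epsilon)=\sup_\nu\,[\rho(\nu^{+\epsilon})-\rho(\nu)]$. It is nondecreasing, and it is subadditive because shifts compose. Hence
$$\omega(\epsilon)\le(1+\epsilon/\epsilon')\,\omega(\epsilon')\quad\text{for all }\epsilon'>0.\tag{2}$$

Throughout, $C$ denotes a universal constant that may change between lines. For a failure probability $\delta\in(0,1]$, we set $L=4\ln(2NBK/\delta)$ and $\beta=16HL$.

## 4 Algorithm

Algorithm 1 keeps two separate stores of outcomes for each triple: a *planning list* and a *queue*. It has three ingredients.

**The optimistic MDP.** Split the planning list of $x$ into consecutive batches of sizes $1,2,4,\dots$. Let $j_x$ be the number of complete batches, and let $n_x$ be the size of the last one ($0$ if there is none). We add $\beta$ perfect samples to that batch. Thus, with probability $n_x/(n_x+\beta)$, the optimistic MDP draws an outcome uniformly from the batch. Otherwise it ends the episode with a fictitious return $\top>B$. This MDP does not depend on $\rho$.

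For a loss $g$ on $\{0,\dots,B,\top\}$, let $V_h^g(s,c)$ be the least expected loss in the optimistic MDP from state $s$ and total $c$ at step $h$. We set $V_{H+1}^g(s,c)=g(c)$.

**Targets and tests.** A *target* is a law on $\{0,\dots,B\}$ whose CDF $F$ takes values that are multiples of $1/(4K)$. It has one *test* for each $z\in\{0,\dots,B\}$ and each $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta^2\ge1/K$:
$$f(y)=\tfrac18\Big[\gamma\big(\mathbf 1\{y\le z\}-F(z)\big)-\eta^2\Big],\qquad \gamma=\frac{\eta}{\eta+\sqrt{F(z)(1-F(z))}}.$$
We extend each test by $f(\top)=-1$. There are at most $2BK$ tests. Each is nonincreasing and satisfies $|f|\le1/4$ on real returns.

A target is *plausible* if one policy has expected loss $f+f^2/2$ at most zero in the optimistic MDP, for all of the target's tests $f$ simultaneously. The point mass at $0$ is always plausible.

**Responses.** Let $f$ be a convex combination of tests, and put
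$$g_h=f+\frac{H+1-h}{2H}f^2.$$
The *response* to $f$ is the policy that, at step $h$, takes an action attaining $V_h^{g_h}(s,c)$.

---

**Algorithm 1: Rehearsed Optimism**

**Input:** objective $\rho$, number of episodes $K$, failure probability $\delta$.

Repeat the following *phase* until $K$ episodes have been played.

1. Build the optimistic MDP and choose a plausible target with the largest $\rho$.
2. Give each test wealth $W_0(f)=1$. For $i=1,2,\dots$:
   - Let $f_i$ be the average of the tests, weighted by $W_{i-1}$. Let $\pi^i$ be the response to $f_i$.
   - Simulate one episode of $\pi^i$, removing each required outcome from the front of its queue. If a required queue is empty, stop.
   - With $G_i$ the simulated return, set $W_i(f)=W_{i-1}(f)(1+f(G_i))$.
   - Stop if the mean wealth $\bar W_i$ over tests is at least $e^{2L}$, or if $i=K$.
3. Let $T$ be the last value of $i$. Play the uniform mixture of $\pi^1,\dots,\pi^T$ for $32HT$ episodes, announcing $\epsilon_k=400\sqrt{L/T}$:
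   - In $16HT$ *planning episodes*, append every outcome to its planning list.
   - For each $h$, in $16T$ *storage episodes*, append the outcome at step $h$ to its queue. Retain nothing else from after that step's action.

---

Apart from the choice of target, the running time is polynomial in $S,A,H,B,K$ and $L$. Checking whether a given target is plausible is a linear program, but there are exponentially many targets.

We now state the main result. Proofs are in Appendix A.

**Theorem 1.** *Let $\rho$ be monotone. In every MDP of Section 3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\rho\big(\nu_k^{+\epsilon_k}\big)\ge\rho^*\ \text{ for all }k\le K,\qquad\sum_{k=1}^K\epsilon_k^2\le CH^2SAL^5.$$
*On the same event,*
$$R_K\le CK\,\omega\Big(\sqrt{H^2SAL^5/K}\Big).$$
*With $\delta=1/K$, the last bound also holds for $\mathbb E R_K$.*

The first display needs no continuity of $\rho$. In fact, the algorithm uses $\rho$ only to rank targets.

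The linear dependence on $S$ comes from the following inequality. Here $\mathcal C(o)$ stands for the return laws that can be reached after outcome $o$.

**Proposition 2** (DKW for sets of distributions). *Let $\mathcal Y$ be a totally ordered set of size $m\ge2$, and let $P$ be a law on a finite set of outcomes. For each outcome $o$, let $\mathcal C(o)$ be a nonempty finite set of laws on $\mathcal Y$, and put $v^g(o)=\min_{\mu\in\mathcal C(o)}\mu(g)$. Let $\hat P$ be the empirical law of $n$ independent draws from $P$. For $\kappa\in(0,1]$ and $t>0$, with probability at least $1-e^{-t}$,*
$$Pv^{g-\kappa g^2}\le\hat Pv^g+\frac{C(\ln^2(2n)\ln m+t)}{\kappa n}$$
*holds simultaneously for all nonincreasing $g:\mathcal Y\to[-1,1]$.*

The bound involves neither the number of outcomes nor the sizes of the sets $\mathcal C(o)$. However, it controls only optimal values. It does not say how the response to one loss performs under another, and the rehearsal supplies that information.

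## 5 Comparison with Objective-Specific Algorithms

An algorithm designed for one objective could in principle explore faster than ours. The next result limits how much it can gain.

**Theorem 3.** *Let $A\ge2$, $S\ge3$, $H\ge2\log_2S$ and $K\ge N=HSA$. Put*
$$\epsilon=\frac1{400}\sqrt{\frac{N}{K\ln(eK)}},\qquad\epsilon'=\frac{12\epsilon}{\sqrt N}.$$
*For every monotone $\rho$ and every algorithm, the supremum of $\mathbb ER_K$ over MDPs is at least*
$$\frac K4\sup_\nu\big[\rho(\nu^{+\epsilon})-\rho(\nu^{+\epsilon'})\big]\ \ge\ \frac K4\big[\omega(\epsilon)-\omega(\epsilon')\big].$$

Combining this with Theorem 1 and (2) gives our characterization.

**Corollary 4.** *In the setting of Theorem 3, suppose that $\omega(\epsilon')\le\omega(\epsilon)/2$, and take $\delta=1/K$. The minimax expected regret for $\rho$ lies between $K\omega(\epsilon)/8$ and $C\sqrt H\,L^3K\omega(\epsilon)$. Algorithm 1 attains the upper bound.*

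The condition holds whenever $\omega$ is within constant factors of a positive power and $N$ is large enough. Some condition is needed. For example, $\rho(\nu)=\mathbf 1\{\nu(G>0)>0\}$ has $\omega(\epsilon)=1$ for all $\epsilon>0$, yet the uniformly random policy is always optimal.

## 6 Examples

We rescale the return to $Y=G/B\in[0,1]$. Calculations are in Appendix B.

### 6.1 Lipschitz Objectives and CVaR

If a monotone $\rho$ is $\ell$-Lipschitz in the supremum distance between CDFs, then $R_K=\tilde O(\ell H\sqrt{SAK})$. For CVaR, Theorem 1 gives the sharper $\tilde O(H\sqrt{SAK/\alpha})$, with no lower-order term.

### 6.2 Mean–Semideviation

For $p\ge2$, the objective $\mathbb EY-\|(\mathbb EY-Y)_+\|_p$ is monotone [21]. It is not Lipschitz in the CDF, and its modulus is of order $\epsilon^{2/p}$. Under the conditions of Theorem 3, once $N$ exceeds a constant depending on $p$, its minimax regret lies between
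$$\tilde\Omega\big((HSA)^{1/p}K^{1-1/p}\big)\quad\text{and}\quad\tilde O\big((H^2SA)^{1/p}K^{1-1/p}\big).$$

### 6.3 Discontinuous Objectives

If $\rho$ is the $\alpha$-quantile, the quantile of $\nu_k$ at level $(\sqrt\alpha+\epsilon_k)^2$ is at least the best attainable $\alpha$-quantile, whenever that level is at most one.

Suppose instead that we maximize the mean subject to dominating a benchmark law $\nu_0$, and that some policy is feasible. Then the policy in episode $k$ loses at most $\epsilon_k$ in mean and satisfies $F_{\nu_k}\le F_{\nu_0}+\epsilon_k$. Total shortfall and total violation are both $\tilde O(H\sqrt{SAK})$. This requires no strict feasibility and allows no cancellation between episodes.

### 6.4 Real-Valued Rewards

Suppose that rewards are nonnegative reals with total at most one. Let $\rho$ be monotone and satisfy $|\rho(Y)-\rho(Y')|\le\|Y-Y'\|_\infty$, as every law-invariant coherent risk measure does. Rounding rewards down to multiples of $1/B$, with $B=HK$, adds at most $1$ to the regret bound.

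## 7 Conclusion

We showed that sample-level optimism, combined with rehearsal, explores tabular MDPs for every monotone objective with a sample cost linear in $SA$. The objective affects the regret bound only through its response to an optimistic shift of the CDF. Two questions remain open: whether the factor $\sqrt H$ between our bounds can be removed, and for which objectives the target can be chosen efficiently.

# Appendices

## A Proofs for the episodic setting

Each triple completes at most $J=\lfloor\log_2(K+1)\rfloor\le\min\{K,L\}$ batches. We generate the planning outcomes of each triple in advance as an i.i.d. sequence. All batches $j\le J$ are then defined and independent, whether or not they are observed.

For a function $V$ of state and total, $P_xV$ denotes the expectation of $V(s',c\oplus r)$ under $P_x$, with the current total $c$ suppressed. We write $\hat P_{x,j}V$ for the corresponding average over batch $j$.

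We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

**Lemma A.1.**

*(a) Let $\hat P$ be the empirical law of $n$ independent draws from $P$. If $\lambda>0$ and $|\lambda\psi|\le1$, then with probability at least $1-e^{-t}$,*
$$(\hat P-P)\psi\le\lambda P\psi^2+\frac t{\lambda n}.$$

*(b) Let $X_i\in\{0,1\}$ be adapted, with conditional means $q_i$. Each of the bounds $\sum X_i\le2\sum q_i+L$ and $\sum X_i\ge\frac12\sum q_i-L$ holds for all partial sums with probability at least $1-e^{-L}$.*

*Proof.* For (a), use $e^u\le1+u+u^2$ for $|u|\le1$ and Markov's inequality. For (b), the conditional means of $e^{X_i}$ and $e^{-X_i}$ are at most $e^{2q_i}$ and $e^{-q_i/2}$. Apply Ville's inequality. □

### A.1 Proof of Proposition 2

Let $I=\lceil\log_2n\rceil$. Cut $[-1,1]$ at $0$ and at $\pm2^{-1},\dots,\pm2^{-I}$, giving $2(I+1)$ intervals. For $0\le i\le I$, cut each interval into $2^i$ equal pieces, and let $\mathcal D_i$ be the set of endpoints. These grids are nested, and $|\mathcal D_i|\le3(I+1)2^i$.

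In this proof, let $g_i$ be $g$ rounded up to $\mathcal D_i$. Then $g_i$ is nonincreasing, it determines $g_{i-1}$, and
$$g\le g_i\le g+2^{-i}(|g|+1/n).$$
As $g$ varies, there are at most $(m+1)^{|\mathcal D_i|}$ possibilities for $g_i$.

Let $\mu_o$ attain $v^g(o)$, and put $b(o)=\mu_o(|g|)+1/n\le2$. Since $v^{g_i}(o)\le\mu_o(g_i)$,
$$v^g\le v^{g_i}\le v^g+2^{-i}b.\tag{3}$$
Define $\Delta_0=v^{g_0}$, and $\Delta_i=v^{g_i}-v^{g_{i-1}}$ for $i\ge1$. Each $\Delta_i$ is determined by $g_i$. By (3) and $|v^g|\le b$, we have $|\Delta_i|\le2^{1-i}b$ for all $i\ge0$.

Apply Lemma A.1(a) to $-\Delta_i$ with $\lambda_i=\kappa2^i/16$, and take a union bound over $i$ and $g_i$. With probability at least $1-e^{-t}$, for every $g$ and $i$,
$$(P-\hat P)\Delta_i\le\frac{\kappa2^{-i}}4Pb^2+\frac{16\big(|\mathcal D_i|\ln(m+1)+\ln(I+1)+t\big)}{\kappa2^in}.$$
Summing over $i$ bounds $(P-\hat P)v^{g_I}$. By (3), replacing $g_I$ with $g$ costs at most $2/n$. Since $b(o)^2\le2\mu_o(g^2)+2/n^2$, we obtain
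$$Pv^g-\kappa\,\mathbb E_{o\sim P}\,\mu_o(g^2)\le\hat Pv^g+\frac{C\big((I+1)^2\ln(m+1)+t\big)}{\kappa n}.$$
The left side equals $\mathbb E_{o\sim P}\,\mu_o(g-\kappa g^2)$, which is at least $Pv^{g-\kappa g^2}$. □

### A.2 The Optimistic MDP

**Lemma A.2** (Moments of a test). *Let $f$ be the test $(z,\eta)$ of a target with CDF $F$. If $\mu$ is a law on $\{0,\dots,B\}$ with $D=F_\mu(z)-F(z)\ge0$, then*
$$\mu(f)=\frac{\gamma D-\eta^2}8,\qquad\mu(f^2)\le\frac{\gamma D+2\eta^2}{32}.$$

*Proof.* The first identity is immediate. Put $\sigma^2=F(z)(1-F(z))$. Under $\mu$, the second moment of $\mathbf 1\{y\le z\}-F(z)$ is $\sigma^2+D(1-2F(z))\le\sigma^2+D$. Therefore $\mu(f^2)\le[\gamma^2(\sigma^2+D)+\eta^4]/32$. Now use $\gamma\sigma\le\eta\le1$ and $\gamma\le1$. □

For any policy, rounding its return CDF down to multiples of $1/(4K)$ gives a target that dominates its return law. There are finitely many targets, so some policy $\pi^*$ maximizes $\rho$ of this rounding. Call its rounding $\nu^\circ$. Monotonicity gives $\rho(\nu^\circ)\ge\rho^*$.

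We may assume that $\pi^*$ depends only on $(h,s,c)$. Indeed, replacing it by the conditional law of its action given $(h,s,c)$ preserves the law of $(s,c)$ at every step.

**Lemma A.3** (Optimism). *Outside a union of at most $2NJ(B+1)BK$ events, each of probability at most $e^{-L}$, the target $\nu^\circ$ is plausible in every phase.*

*Proof.* Fix a test $f$ of $\nu^\circ$, and let $\lambda_h=\frac12+\frac{H+1-h}{2H}$. Let $U_h(s,c)$ and $M_h(s,c)$ be the expectations of $f+\lambda_hf^2$ and $f^2$ when $\pi^*$ runs in the true MDP from $(h,s,c)$. These functions do not depend on the data. Since $|f|\le1/4$, we have $-1/4\le U_h\le1$ and $U_h^2\le2M_h$.

Apply Lemma A.1(a) with $\lambda=1/(4H)$ to every triple, batch, total and test. For a batch of size $n$, this gives
$$n\hat P_{x,j}U_{h+1}\le nR+4HL,\qquad R:=P_x\Big(U_{h+1}+\frac{M_{h+1}}{2H}\Big)\ge-\frac14.$$
The average of $R$ over the action of $\pi^*$ is $U_h(s,c)$.

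Let $\tilde U_h$ be the expected loss $f+f^2/2$ of $\pi^*$ in the optimistic MDP. This loss equals $-1/2$ at $\top$. We claim that $\tilde U_h\le U_h$. Equality holds at step $H+1$. Assuming the claim at step $h+1$, the optimistic value of the triple $x$ is at most
$$\frac{n_xR+4HL-\beta/2}{n_x+\beta}=\frac{n_xR-\beta/4}{n_x+\beta}\le R,$$
including when $n_x=0$. Averaging over actions proves the claim.

Finally, rounding changes the CDF by $D\in[0,\eta^2/4]$. Lemma A.2 gives
$$U_1(s_1,0)=\nu^{\pi^*}(f+f^2)\le\frac{5\gamma D-2\eta^2}{32}\le0.$$
Thus $\pi^*$ witnesses the plausibility of $\nu^\circ$. □

Let $q^\pi(x)$ be the probability that $\pi$ visits $x$ in the true MDP.

**Lemma A.4** (Error of a response). *With probability at least $1-e^{-L}$, there are numbers $Z_{x,j}\ge0$, for $0\le j\le J$, with $\sum_{x,j}Z_{x,j}\le CHNL^4$ and the following property. In every phase, if $f$ is a convex combination of the chosen target's tests and $\pi$ is its response, then*
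$$\nu^\pi(f)\le\sum_xq^\pi(x)\,\frac{Z_{x,j_x}+2\beta}{\max\{1,n_x\}}.$$

*Proof.* Call the vector $(j_x)_x$ a *profile*. A *chain* is a sequence of profiles that runs from all zeros to all $J$'s, increasing one coordinate by one at each step. There are at most $N^{NJ}$ chains. The profiles used by the algorithm lie on one of them.

Fix a chain and put $\kappa=1/(8H)$. Set $Z_{x,0}=0$. For $x=(h,s,a)$ and $j\ge1$, let
$$Z_{x,j}=2^{j-1}\sup\Big(P_xV_{h+1}^{g-\kappa g^2}-\hat P_{x,j}V_{h+1}^g\Big)_+.$$
The supremum is over the profiles in the chain, the totals $c$, and the nonincreasing losses $g$ with values in $[-1,1]$.

For a fixed profile, $V_{h+1}$ depends only on batches at steps after $h$. Condition on all those batches. Apply Proposition 2, taking $\mathcal C(r,s')$ to be the optimistic return laws of deterministic policies started at $(h+1,s',c\oplus r)$. A union bound over the $(NJ+1)(B+1)\le e^L$ profiles and totals gives, for a universal $C_1$,
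$$\mathbb P\big(Z_{x,j}>C_1H(L^3+t)\mid\text{later batches}\big)\le e^{-t}.$$

Thus $\xi_{x,j}=(Z_{x,j}/(C_1H)-L^3)_+$ satisfies $\mathbb E[e^{\xi_{x,j}/2}\mid\text{later batches}]\le2$. At a given step, these variables are conditionally independent. Integrating out the steps in the order $1,\dots,H$ yields $\mathbb E\exp(\frac12\sum\xi_{x,j})\le2^{NJ}$.

By Markov's inequality and a union bound, with probability at least $1-e^{-L}$, every chain satisfies $\sum\xi_{x,j}\le2NJ\ln(2N)+2L$. Hence $\sum Z_{x,j}\le CHNL^4$. We use the numbers $Z_{x,j}$ of a chain containing the realized profiles.

Now consider the losses $g_h$ defining the response. They are nonincreasing and take values in $[-1,1]$. Since $|g_h|\le2|f|$,
$$g_{h+1}=g_h-\frac{f^2}{2H}\le g_h-\kappa g_h^2.$$
Suppose that the response chooses $x=(h,s,a)$ at total $c$, and that $n_x\ge1$. Then
$$V_h^{g_h}(s,c)\ge\hat P_{x,j_x}V_{h+1}^{g_h}-\frac{2\beta}{n_x}\ge P_xV_{h+1}^{g_{h+1}}-\frac{Z_{x,j_x}+2\beta}{n_x}.$$
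If $n_x=0$, the outer inequality holds with denominator $1$, because all values lie in $[-1,1]$.

Take expectations along a true trajectory and telescope, using $g_{H+1}=f$. This proves the claimed bound with the additional term $V_1^{g_1}(s_1,0)$. That term is at most zero, because the target is plausible and $y\mapsto y+y^2/2$ is convex. □

### A.3 The Rehearsal

If a simulated episode meets an empty queue, we complete it, in the analysis only, with independent draws from the true laws. We define $G_T$ and $W_T$ from the completed episode.

Let the *record* consist of:

- the algorithm's coins and its planning episodes;
- each storage episode, up to the action whose outcome is stored;
- the outcomes removed from queues so far, and the extra draws just described.

Every choice of target, weights and policy is a function of the record. A stored outcome has no effect on the record until it is removed. Given the record, the outcomes still in queues are therefore independent, with their true laws. Consequently, simulation $i$ is conditionally distributed as a real episode of $\pi^i$. Write $\nu^i=\nu^{\pi^i}$.

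Within a phase, the following are nonnegative martingales starting at $1$, the first for each test $f$:
$$\prod_{i\le t}\frac{(1+f(G_i))^{-1}}{\nu^i\big((1+f)^{-1}\big)},\qquad\prod_{i\le t}\frac{1+f_i(G_i)}{1+\nu^i(f_i)}.$$
The weighting rule gives $\bar W_t=\prod_{i\le t}(1+f_i(G_i))$. We apply Ville's inequality, together with $\ln u\le u-1$ and $y/(1+y)\ge y-\frac43y^2$ for $|y|\le1/4$. Each of the following then fails with probability at most $e^{-L}$:
$$\sum_{i\le T}\nu^i\big(f-\tfrac43f^2\big)\le\ln W_T(f)+L,\tag{4}$$
$$\ln\bar W_T\le\sum_{i\le T}\nu^i(f_i)+L.\tag{5}$$

For phase $p$, put $Q_p(x)=\sum_{i\le T}q^{\pi^i}(x)$. We also apply Lemma A.1(b) to three kinds of counts:

- the upper bound, to simulated visits to each $x$, including the completed episodes;
- the lower bound, to outcomes added to the queue of each $x$;
- the lower bound, for each $(x,j)$, to planning visits to $x$ in phases that start with $j_x=j$.

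Let $\mathcal G$ be the event that these count bounds hold, that (4) and (5) hold for all tests in all phases, and that the conclusions of Lemmas A.3 and A.4 hold. There are at most $K$ phases. With $\Lambda=2NBK\ge2$, the number of excluded events is at most
$$2NJ(B+1)BK+1+K(2BK+1)+N(J+3)\le3\Lambda^2+1\le\Lambda^4.$$
Hence $\mathbb P(\mathcal G)\ge1-\Lambda^4e^{-L}\ge1-\delta$.

**Lemma A.5** (Certificates are valid). *On $\mathcal G$, in every phase, the mixture law $\bar\nu=\frac1T\sum_i\nu^i$ dominates the target after an optimistic shift of size $400\sqrt{L/T}$.*

*Proof.* If $T<L$, the shift exceeds $\pi/2$ and the claim is trivial. Otherwise, choose a test scale $\eta$ with $L/T\le\eta^2\le4L/T$. Let $F$ be the target's CDF. Fix $z$ with $D=F_{\bar\nu}(z)-F(z)>0$, and let $f$ be the test $(z,\eta)$.

The stopping rule gives $\bar W_T\le\frac54e^{2L}$, so $W_T(f)\le e^{4L}$. By (4) and Lemma A.2,
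$$\frac{2\gamma D-5\eta^2}{24}\le\bar\nu\big(f-\tfrac43f^2\big)\le\frac{5L}T\le5\eta^2.$$
Thus $D\le63\eta(\eta+\sigma)$, where $\sigma=\sqrt{F(z)(1-F(z))}$.

Put $\theta=\phi(F(z))$, $d=\phi(F_{\bar\nu}(z))-\theta$ and $u=\sin(2\theta+d)$. Then $D=u\sin d$. Since $d\le2\theta+d\le\pi-d$, we have $u\ge\sin d$. Also $2\sigma=\sin2\theta\le u+\sin d\le2u$.

If $\sin d>\eta$, then $\eta+\sigma\le2u$, and so $\sin d\le126\eta$. In either case,
$$d\le\frac\pi2\cdot126\,\eta\le400\sqrt{L/T}.$$
The claim follows from (1). □

**Lemma A.6** (There are few phases). *On $\mathcal G$, the number of phases is at most $CNL^4$.*

*Proof.* A phase with $T=K$ is the last one. At most $NJ$ phases complete a planning batch. Every other non-final phase ends its rehearsal at an empty queue or at high wealth. We count these two cases.

*Empty queues.* Fix $x$ and write $Q_{\le p}=\sum_{p'\le p}Q_{p'}(x)$. The rehearsal lengths sum to at most $2K$, so $Q_{\le p}\le2K$.

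Through phase $p$, the simulations visit $x$ at most $2Q_{\le p}+L$ times. Before phase $p$, at least $8Q_{\le p-1}-L$ outcomes have entered its queue. If this queue is found empty in phase $p$, visits exceed supply, and so
$$Q_{\le p}>4Q_{\le p-1}-L.$$

When $Q_{\le p-1}\ge L$, the cumulative quantity therefore triples. This can happen at most $\log_3(2K)\le L$ times. The phases with $Q_{\le p}<L$ contain at most $3L$ simulated visits to $x$ in total, and at most one phase crosses $L$. Thus at most $5L$ phases stop at this queue, and at most $5NL$ stop at any queue.

*High wealth.* If $\bar W_T\ge e^{2L}$ in phase $p$, then (5) and Lemma A.4 give
$$L\le\sum_xQ_p(x)\,\frac{Z_{x,j_x}+2\beta}{\max\{1,n_x\}}.\tag{6}$$

Fix $(x,j)$, and consider the non-final phases that both start and end with $j_x=j$. They form an initial segment of the phases starting with $j_x=j$. Together they contain fewer than $2^j$ planning visits to $x$, while the conditional probabilities of these visits sum to $16H\sum_pQ_p(x)$. Hence, summing over these phases,
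$$\sum_p\frac{Q_p(x)}{\max\{1,2^{j-1}\}}\le\frac{2^j+L}{8H\max\{1,2^{j-1}\}}\le\frac L{4H},$$
where we used $L\ge2$.

Now sum (6) over the non-final phases that stop at high wealth and complete no batch. Their number is at most
$$\frac1{4H}\sum_{x,j}(Z_{x,j}+2\beta)\le CNL^4.\qquad\square$$

### A.4 Proof of Theorem 1

On $\mathcal G$, Lemma A.3 shows that every chosen target has objective value at least $\rho(\nu^\circ)\ge\rho^*$. Lemma A.5 and monotonicity give $\rho(\nu_k^{+\epsilon_k})\ge\rho^*$.

Each phase contributes at most $32HT\cdot400^2L/T=CHL$ to $\sum_k\epsilon_k^2$. By Lemma A.6, this sum is at most $CHNL^5$.

Let $\bar\epsilon=\sqrt{HNL^5/K}$. By (2) and the Cauchy–Schwarz inequality,
$$R_K\le\sum_k\omega(\epsilon_k)\le\omega(\bar\epsilon)\sum_k(1+\epsilon_k/\bar\epsilon)\le CK\omega(\bar\epsilon).$$

The regret of any episode is at most $\omega(\pi/2)$. For $\delta=1/K$, the complement of $\mathcal G$ therefore contributes at most $\omega(\pi/2)$ to the expected regret. This is at most $CK\omega(\bar\epsilon)$, by (2) and $\bar\epsilon\ge K^{-1/2}$. □

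### A.5 The Lower Bound

Let $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use the standard facts that $\mathrm{Hel}^2$ is convex, is subadditive over products and does not increase under maps. Total variation is at most $\mathrm{Hel}$.

**Lemma A.7.** *For every law $\nu$, every $0<\epsilon\le1$ and every $w\in[0,1]$,*
$$\mathrm{Hel}^2(\nu,\nu^{+\epsilon})\le7\epsilon^2\ln(e/\epsilon),\qquad\nu^{+\sqrt w\,\epsilon}\succeq(1-w)\nu+w\nu^{+\epsilon}.$$

*Proof.* Let $\Theta$ have density $p(\theta)=\sin2\theta$ on $[0,\pi/2]$, so that its CDF is $\sin^2\theta$. Map $\theta$ to the least $z$ with $\phi(F_\nu(z))\ge\theta$, or to $B$ if there is none. This map sends $\Theta$ to $\nu$ and $\Theta+\epsilon$ to $\nu^{+\epsilon}$. It therefore suffices to compare $p$ with its translate.

Since $p$, extended by zero, is $2$-Lipschitz,
$$\big(\sqrt{p(\theta)}-\sqrt{p(\theta-\epsilon)}\big)^2\le\min\{2\epsilon,\ 4\epsilon^2/p(\theta)\}.$$
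The region $[0,\epsilon]\cup[\pi/2-\epsilon,\pi/2+\epsilon]$ contributes at most $6\epsilon^2$ to the integral. On the rest of $[0,\pi/2]$, use $p(\theta)\ge\frac4\pi\min\{\theta,\pi/2-\theta\}$ to obtain at most $2\pi\epsilon^2\ln(1/\epsilon)$. This proves the first claim.

Two Bernoulli laws whose parameters differ by $d$ on the arcsine scale have $\mathrm{Hel}^2=4\sin^2(d/2)$. At any $z$, let $d$ be the arcsine distance between the CDFs of $\nu$ and of the mixture. Convexity gives
$$\sin(d/2)\le\sqrt w\sin(\epsilon/2)\le\sin(\sqrt w\,\epsilon/2).$$
The second claim follows from (1). □

*Proof of Theorem 3.* Let $d\ge0$ be the largest integer with $2^{d+1}+1\le S$. Build an MDP from an initial waiting state, a complete binary tree of depth $d$, and an absorbing state.

In the waiting state, one action stays and the others move to the root. In the tree, actions select children deterministically. An action taken at a leaf produces a reward and moves to the absorbing state. All other rewards are zero.

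Call each reachable triple at a leaf an *arm*. An episode pulls at most one arm. The number of arms is
$$N'=(H-d-1)2^dA\ge N/8.$$

Fix $\nu$. In the null MDP, every arm has reward law $\nu$. Choose an arm whose number of pulls $\tau$ has expectation at most $K/N'$ in this MDP. The alternative MDP changes that arm's law to $\nu^{+\epsilon}$.

Let $w_k$ be the probability that the policy of episode $k$ pulls this arm. For a given policy, it is the same in both MDPs. In the null MDP, $\mathbb E\sum_kw_k=\mathbb E\tau$. By Markov's inequality, the event
$$\mathcal E=\Big\{\tau\le8K/N',\ \sum_kw_k\le8K/N'\Big\}$$
has probability at least $3/4$ there.

This event is determined by the first $n=\lfloor8K/N'\rfloor$ rewards of the chosen arm, together with randomness common to both MDPs. Since $\ln(e/\epsilon)\le7\ln(eK)$, Lemma A.7 gives
$$n\,\mathrm{Hel}^2(\nu,\nu^{+\epsilon})\le\frac{64K}N\cdot49\,\epsilon^2\ln(eK)<\frac1{16}.$$
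So $\mathcal E$ has probability at least $1/2$ in the alternative MDP.

On $\mathcal E$, at least half of the episodes have $w_k\le16/N'\le128/N$. In those episodes, Lemma A.7 gives
$$\nu_k\preceq(1-w_k)\nu+w_k\nu^{+\epsilon}\preceq\nu^{+\epsilon'},$$
whereas $\rho^*\ge\rho(\nu^{+\epsilon})$. Regret is nonnegative in every episode, so
$$\mathbb ER_K\ge\frac K4\big[\rho(\nu^{+\epsilon})-\rho(\nu^{+\epsilon'})\big].$$
Take the supremum over $\nu$. The second inequality of the theorem follows from $\rho(\nu^{+\epsilon'})\le\rho(\nu)+\omega(\epsilon')$. □

## B Details for the Examples

Write $F$ and $F^+$ for the CDFs of $Y$ before and after a shift of size $\epsilon$. The functions $\sin$ and $\sin^2$ are $1$-Lipschitz, so
$$0\le F-F^+\le\epsilon,\qquad0\le\sqrt F-\sqrt{F^+}\le\epsilon.\tag{7}$$

**Lipschitz objectives and CVaR.** The first bound in (7) gives $\omega(\epsilon)\le\ell\epsilon$. CVaR equals $\int_0^1(1-F(y)/\alpha)_+\,dy$. The integrand is $(2/\sqrt\alpha)$-Lipschitz in $\sqrt F$, so $\omega(\epsilon)\le2\epsilon/\sqrt\alpha$.

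**Mean–semideviation.** Let $m=\mathbb EY$. The shift increases the mean by at most $\epsilon$, and raising $m$ can only increase
$$\|(m-Y)_+\|_p=\Big(\int_0^mp(m-y)^{p-1}F(y)\,dy\Big)^{1/p}.$$
By (7), $F^{1/p}$ changes by at most $\epsilon^{2/p}$. Minkowski's inequality then gives $\omega(\epsilon)\le\epsilon+\epsilon^{2/p}$.

Conversely, for $\epsilon\le\pi/4$, put mass $q=\sin^2\epsilon$ at $0$ and the rest at $1$. The shift moves all mass to $1$, so $\omega(\epsilon)\ge(1-q)q^{1/p}\ge\epsilon^{2/p}/4$.

**Quantiles and constraints.** If $F(y)\ge(\sqrt\alpha+\epsilon)^2$, then $F^+(y)\ge\alpha$ by (7). This gives the quantile claim.

For the constrained problem, let $\rho(\nu)$ be the mean if $\nu\succeq\nu_0$, and $-1$ otherwise. This objective is monotone, and feasibility gives $\rho^*\ge0$. By Theorem 1, $\nu_k^{+\epsilon_k}$ dominates $\nu_0$ and has mean at least $\rho^*$. Apply (7) and $\sum_k\epsilon_k\le(K\sum_k\epsilon_k^2)^{1/2}$.

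**Real-valued rewards.** Rounding lowers each return by at most $H/B=1/K$. Any original policy can be reproduced in the rounded MDP by drawing the discarded fractional rewards from their conditional laws. The optimal value therefore falls by at most $1/K$. By monotonicity, each played policy is worth at least as much in the original MDP as in the rounded one.
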